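# Spurious synchronization of estimated change-points in multiple time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

When change-points estimated from several time series fall on the same date, one looks for a common cause. We determine how often cross-correlated noise produces such agreement by itself. For $d$ Gaussian series of length $n$ with no change, the CUSUM estimates all coincide with probability of exact order $n^{1-\kappa}$, where $\kappa$ is computed from a Dirichlet eigenvalue of a spherical simplex. Independent series give $\kappa=d$, and any nonzero correlation makes $\kappa$ smaller. We then solve the birthday problem for a large panel with a common factor, whose true change-points are absent or independent. We find the number of series at which $m$ estimates first share a date, and the size of the largest such group. Unlike the classical thresholds, these stop increasing at a finite $m$. Beyond a critical dimension, polynomially many estimates share one date, even when only boundedly many true change-points do.

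Keywords: Change-point, Multiple time series, Synchronization, Birthday problem, Persistence exponent

## 1 Introduction

Suppose that we observe $d$ time series, each with at most one change in its mean:

$$X_{ij}=\mu_j+\delta_jI\{i>k_j\}+e_{ij},\qquad 1\le i\le n,\ 1\le j\le d. \tag{1.1}$$

Here $\mathbf e_i=(e_{i1},\ldots,e_{id})^\top$ is stationary with mean zero. The CUSUM estimate $\hat k_j$ of $k_j$ is the smallest maximizer of $|V_{i,j}|$ over $1\le i\le n$, where $V_{i,j}=\sum_{l\le i}(X_{lj}-\bar X_{\cdot j})$. The recent paper [21] tests the synchronization hypothesis $k_1=\ldots=k_d$ with the statistic

$$T_n=n^{-1/2}\Big(\sum_{j=1}^d\max_i|V_{i,j}|-\max_i\sum_{j=1}^d|V_{i,j}|\Big). \tag{1.2}$$

Part of its motivation is that synchronized changes suggest a common cause. The most persuasive outcome is $T_n=0$, which means that one date maximizes every CUSUM. We ask how easily this happens when there is no common change. In a large panel, how many of the $\hat k_j$ will share a date by chance?

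Existing tests for common breaks [18, 20, 21] take synchronization as the null hypothesis, so they do not address these questions. In applications, however, peaks in a histogram of separately estimated change-points are used to corroborate common dates; see for example [22]. Estimators in the absence of a change have been studied for a single series [1, 13]. For many series, the available benchmark is the classical birthday problem [11]. Independent uniform dates all agree with probability $n^{1-d}$, and $m$ of them first agree when $d\asymp n^{1-1/m}$. We are not aware of corresponding results for correlated series.

Our first result is that correlation changes the exponent. For Gaussian errors with covariance $\Sigma$ and no change, $\mathbb P(T_n=0)\asymp n^{1-\kappa_\Sigma}$, and $\kappa_\Sigma<d$ unless $\Sigma$ is diagonal. Two series with correlation $1/2$ give the same date with probability of order $n^{-1/2}$, rather than $n^{-1}$.

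Our main result concerns a panel with a common factor, where the errors may be serially dependent and every series may have a consistently estimable change. We obtain the threshold $d=n^{\gamma_m+o(1)}$ for an $m$-fold coincidence. The exponent $\gamma_m$ equals a constant $\gamma_*<1$ for all large $m$. Above this last threshold, the largest group has $dn^{-\gamma_*+o(1)}$ members. For small correlation $\rho$, the gap $1-\gamma_*$ is of order $\sqrt\rho$.

The closest mathematical work is in probability. An exact tie is a discrete version of a two-sided cone point [12], and we use the theory of exit times from cones [2, 9]. Mallein and Miłoś [17] showed that the conditional probability for one Brownian motion to stay above another has an almost sure decay exponent. We follow them in using positive association and subadditivity. Here, though, we need all moments of that probability, and its largest values as the starting time varies. For the latter we use the coarse-graining method for log-correlated fields [6, 15]. The saturation of $\gamma_m$ is analogous to the freezing transition of [10].

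### 1.1 Organization

Section 2 treats fixed dimension and a general covariance matrix. Section 3 treats large panels, and Section 4 concludes. All proofs are in Sections 5 and 6, after the references.

### 1.2 Notation

The letters $c,C$ denote positive constants that may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Inequalities between vectors hold coordinatewise, and $\mathbf 1=(1,\ldots,1)^\top$. We use $|\cdot|_q$ for the $\ell^q$ norm of a vector and $\|\cdot\|_q$ for the $\mathcal L_q$ norm of a random variable.

## 2 Chance coincidences in fixed dimension

Throughout this section $d\ge2$ is fixed and $\delta_1=\ldots=\delta_d=0$.

### 2.1 The coincidence exponent

Seen from a common maximizer, the CUSUM path stays in one orthant. For a positive definite $\Sigma$ and $s\in\{-1,1\}^d$, we therefore consider the cone

$$\mathcal C_s=\{x\in\mathbb R^d: s_j(\Sigma^{1/2}x)_j>0\text{ for all }j\}.$$

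Let $\lambda_s$ be the first Dirichlet eigenvalue of the Laplace–Beltrami operator on $\mathcal C_s\cap\mathbb S^{d-1}$. Define $\kappa_s>0$ and $\kappa_\Sigma$ by

$$\kappa_s(\kappa_s+d-2)=\lambda_s,\qquad \kappa_\Sigma=\min_s\kappa_s. \tag{2.1}$$

Equivalently, $\kappa_s$ is the degree of the positive homogeneous harmonic function $h_s$ on $\mathcal C_s$ that vanishes on the boundary.

**Proposition 2.1.** *We have $1<\kappa_\Sigma\le d$, with $\kappa_\Sigma=d$ if and only if $\Sigma$ is diagonal. For two series with correlation $\rho$, $\kappa_\Sigma=\pi/\arccos(-|\rho|)$.*

### 2.2 Probability of a coincidence

Let $R_n=\max_j\hat k_j-\min_j\hat k_j$. The next result covers every tolerance, down to exact ties.

**Theorem 2.1.** *Let the $\mathbf e_i$ be i.i.d. $N(\mathbf 0,\Sigma)$, with $\Sigma$ positive definite. For all sufficiently large $n$ and all integers $0\le r<n$,*

$$\mathbb P(R_n\le r)\asymp\Big(\frac{r+1}{n}\Big)^{\kappa_\Sigma-1}, \tag{2.2}$$

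*with constants depending only on $\Sigma$. In particular, $\mathbb P(T_n=0)\asymp n^{1-\kappa_\Sigma}$.*

For tolerances proportional to $n$, the result extends to the causal stationary errors of [21] with nonsingular long-run covariance.

**Corollary 2.1.** *Suppose that $n^{-1/2}\sum_{i\le nt}\mathbf e_i$ converges weakly to a Brownian motion with positive definite covariance $\Sigma_\infty$. Then the upper and lower limits of $\mathbb P(R_n\le xn)$ are both of order $x^{\kappa_{\Sigma_\infty}-1}$, uniformly in $0<x<1$.*

**Remark 1.** Each additional independent series makes a tie less likely by a factor of order $n$. Correlated series can contribute far less. If all correlations equal $1/2$, then $\kappa_\Sigma/2$ is the exponent in the pursuit of one Brownian particle by $d$ others. Li and Shao [16] proved that this exponent is asymptotic to $\frac14\log d$. Hence $\kappa_\Sigma\sim\frac12\log d$.

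## 3 Chance coincidences in high dimension

### 3.1 Dependence structure

Fix $0<\rho<1$. In (1.1), let

$$e_{ij}=\sqrt\rho\,f_i+\sqrt{1-\rho}\,z_{ij},\qquad \delta_j=\delta\ge0,\qquad k_j=\lfloor n\tau_j\rfloor. \tag{3.1}$$

The $\tau_j$ are uniform on $[1/4,3/4]$, and the series $z_{\cdot j}$ are copies of one series $z$. All of these and $f$ are mutually independent. The jump $\delta$ may depend on $n$, and may be zero.

Divide the dates into $M=\lceil n/w\rceil$ consecutive bins of integer width $w=w_n$, the last possibly shorter. Let $L_n$ be the largest number of the estimates $\hat k_1,\ldots,\hat k_d$ in one bin. The choice $w=1$ counts exact ties. Put

$$K=\max\{2,\lceil n\delta^2\rceil\},\qquad \ell=n/K.$$

Thus $\ell\asymp n\wedge\delta^{-2}$ is the order of the estimation error of $\hat k_j$.

**Assumption 3.1** (Resolution). *$M\to\infty$ and $\log(\ell/w)/\log M\to\beta\in(0,1]$.*

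Without a change, $\beta=1$. For exact ties and $\delta=n^{-1/4}$, $\beta=1/2$.

**Assumption 3.2** (Gaussian approximation). *There are a sequence $\omega_n=M^{o(1)}$ and, for each $n$, couplings of $f$ and $z$ with standard Brownian motions $G^f$ and $G^z$, such that*

$$\mathbb P\Big(\max_{i\le n}\Big|\sum_{l\le i}f_l-G^f(i)\Big|>\omega_n\sqrt w\Big)\to0,\qquad \mathbb P\Big(\max_{i\le n}\Big|\sum_{l\le i}z_l-G^z(i)\Big|>\omega_n\sqrt w\Big)\le M^{-2}.$$

**Remark 2.** Standard Gaussian white noise satisfies Assumption 3.2 for every $w$. Next, let $z_i=\sum_{k\ge0}a_k\varepsilon_{i-k}$, with $\sum a_k=1$, $\sum k|a_k|<\infty$, and standardized i.i.d. innovations in $\mathcal L_p$. Its partial sums differ from those of the innovations by a difference of two terms of a stationary $\mathcal L_p$ sequence. Sakhanenko's coupling [19] gives $\mathbb E\max_{i\le n}|\sum_{l\le i}\varepsilon_l-G(i)|^p\lesssim n$. Hence the assumption holds when $w\ge n^{6/p}$, and with $w=1$ if all moments are finite. The same applies to $f$. For $f$, one may also use any causal process covered by [5] with unit long-run variance, provided $w\ge n^{2/p}$.

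### 3.2 Coincidence exponents of real order

Let $F,Z$ be independent standard Brownian motions, and put $B=\sqrt\rho\,F+\sqrt{1-\rho}\,Z$. Define

$$U(t)=\mathbb P\big(B(s)>-1\text{ for all }s\le t\mid F\big),\qquad \kappa(q)=-\lim_{t\to\infty}\frac{2\log\mathbb E[U(t)^q]}{\log t}. \tag{3.2}$$

**Proposition 3.1.** *The limit in (3.2) exists and is finite for all $q\ge0$. Moreover:*

1. *The function $\kappa$ is concave and nondecreasing, with $\kappa(0)=0$ and $\kappa(1)=1$. As $q\to\infty$, $\kappa(q)\to\infty$ and $\kappa(q)/q\to0$.*
2. *For an integer $m\ge2$, $\kappa(m)=\kappa_\Sigma$, where $\Sigma$ is the $m\times m$ correlation matrix with off-diagonal entries $\rho$.*
3. *For $q\ge1$,*

$$\frac2\pi\cdot\frac{\rho(q-1)}{1+\rho(q-1)}\le1-\frac{\kappa(q)}q\le\frac{\rho(q-1)}{1+\rho(q-1)}. \tag{3.3}$$

### 3.3 Size of the largest cluster

For $q\ge1$, put

$$g(q)=1-\beta+\frac{\beta\kappa(q)-1}{q}.$$

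By Proposition 3.1, the last fraction is eventually positive and tends to zero. Hence $g$ attains its maximum. Its smallest maximizer $q_*$ exceeds $1$, because $g(2)>0=g(1)$. By concavity of $\kappa$, $g$ is strictly increasing on $[1,q_*]$. Define

$$\gamma_m=g(m\wedge q_*),\qquad \gamma_*=\gamma_\infty=g(q_*). \tag{3.4}$$

**Theorem 3.1.** *Consider model (3.1) under Assumptions 3.1 and 3.2, and suppose that $\log d/\log M\to\gamma\in(0,\infty)$. For every integer $m\ge2$,*

$$\mathbb P(L_n\ge m)\to\begin{cases}0,&\gamma<\gamma_m,\\ 1,&\gamma>\gamma_m.\end{cases} \tag{3.5}$$

*Moreover,*

$$\frac{\log L_n}{\log M}\xrightarrow{\mathbb P}\max\{\gamma-\gamma_*,0\}. \tag{3.6}$$

**Remark 3** (Comparison with the true dates). By (3.3), $\gamma_m<1-1/m$ for every $m\ge2$, and $\gamma_*<1$. Suppose that $\gamma_*<\gamma<1$. With probability tending to one, no bin contains more than $1/(1-\gamma)$ true change-points, whereas some bin contains $M^{\gamma-\gamma_*+o(1)}$ estimates. A test for a common event that calibrates the tallest bar against independent uniform dates therefore has size tending to one.

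**Remark 4** (Weak correlation). We have

$$1-\gamma_*=\min_{q\ge1}\{1/q+\beta(1-\kappa(q)/q)\}.$$

Inserting (3.3) shows that, for fixed $\beta$ and $\rho\to0$,

$$\big(\sqrt{8/\pi}+o(1)\big)\sqrt{\beta\rho}\le1-\gamma_*\le2\sqrt{\beta\rho}.$$

The exponent for a fixed number of series moves only by $O(\rho)$. The largest cluster is thus much more sensitive to correlation.

**Remark 5** (Saturation). Take $\rho=1/2$, $\delta=0$ and $w=1$. Then $\kappa(2)=3/2$. Numerical work on the pursuit problem [4] gives $\kappa(3)\approx1.83$ and $\kappa(4)\approx2.06$. These values and concavity give $\gamma_2=1/4$ and $\gamma_*\approx0.28$. So the first tie occurs near $d=n^{1/4}$, and groups of every fixed size are present soon after $d=n^{0.28}$.

## 4 Conclusion

Cross-correlation changes the polynomial order of chance agreement between estimated change-points. In a panel with a common factor it creates large clusters, even when the true dates are independent and consistently estimated. Evidence for a common event should therefore be calibrated in a way that retains the cross-sectional dependence. This is no objection to the test in [21], whose null hypothesis is synchronization and whose bootstrap uses the estimated covariance matrix.

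Our panel result is on the logarithmic scale, and assumes one factor with equal loadings. A limit law for $L_n$, and the case of general factor structures, are not treated here.

## 5 Proofs of Section 2

*Proof of Proposition 2.1.* Each $\mathcal C_s\cap\mathbb S^{d-1}$ lies in a hemisphere and omits an open part of it. Hence $\lambda_s>d-1$, that is, $\kappa_s>1$.

Put $y_j=(\Sigma^{1/2}x)_j$ and $P(x)=\prod_jy_j$. This polynomial vanishes on the boundary of every $\mathcal C_s$. On the sphere, it is a sum of spherical harmonics of degree at most $d$. Writing $\nabla$ for the spherical gradient, we obtain

$$\min_s\lambda_s\int_{\mathbb S^{d-1}}P^2\le\int_{\mathbb S^{d-1}}|\nabla P|^2\le d(2d-2)\int_{\mathbb S^{d-1}}P^2.$$

Thus $\kappa_\Sigma\le d$. The second inequality is strict unless $P$ is harmonic. Now

$$\Delta P=\sum_{j\ne l}\Sigma_{jl}\prod_{i\ne j,l}y_i,$$

which vanishes identically if and only if $\Sigma$ is diagonal. In that case $h_s=|P|$, so $\kappa_s=d$.

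For $d=2$, a wedge of angle $\vartheta$ has exponent $\pi/\vartheta$. The widest of the four wedges has angle $\arccos(-|\rho|)$. $\square$

For the next lemma, fix $s$ and let $W$ be a Brownian motion with covariance $(s_js_l\Sigma_{jl})_{j,l}$. Put

$$u_s(x,N)=\mathbb P(W_i>-x\mathbf 1\text{ for }i=1,\ldots,N).$$

We use Theorem 1 and Corollary 2 of [9], which apply to convex cones. In our setting they state that $u_s(1,N)\sim cN^{-\kappa_s/2}$ with $c>0$. They also state that, conditionally on this event, $W_N/\sqrt N$ converges to a law with a positive density on the open orthant.

**Lemma 5.1.** *For $x\ge0$ and $N\ge1$,*

$$u_s(x,N)\lesssim(1+x)^{\kappa_s}N^{-\kappa_s/2}. \tag{5.1}$$

*Further, there are $a,A>0$ such that, for integers $1\le r\le N/2$,*

$$\mathbb P\Big(W_i>\mathbf 0\text{ for }r\le i\le N,\ \max_{i\le N}|W_i|_\infty\le A\sqrt N,\ W_N\ge a\sqrt N\mathbf 1\Big)\gtrsim(r/N)^{\kappa_s/2}. \tag{5.2}$$

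*Proof.* Write $\kappa=\kappa_s$. The cited results give, for all $m\ge1$,

$$\mathbb P(W_i>-\mathbf 1\text{ for }i\le m,\ W_m\ge\sqrt m\mathbf 1)\gtrsim m^{-\kappa/2}.$$

By the Markov property, $u_s(1,m+N)\gtrsim m^{-\kappa/2}u_s(\sqrt m,N)$. Taking $m=\lceil(1+x)^2\rceil$ proves (5.1).

With probability at least $c$, we have $\sup_{v\le r}|W_v|_\infty\le2\sqrt r$ and $W_r\ge\sqrt r\mathbf 1$. Restart $W$ from such a point $x$, and put $t=N-r$. Let $\mathcal S$ be the event that it stays in the orthant up to time $t$. Let $h$ be $h_s$ in the coordinates of $W$.

Under Doob's $h$-transform, the radial part in isotropic coordinates is a Bessel process of dimension $d+2\kappa$. Hence, for large $A$,

$$\mathbb E_x\big[h(W_t);\ \mathcal S,\ \sup_{v\le t}|W_v|_\infty\le A\sqrt N\big]\ge h(x)/2\gtrsim r^{\kappa/2}.$$

By (5.1), the part where $h(W_t)\le\eta N^{\kappa/2}$ contributes at most $C\eta r^{\kappa/2}$. For small fixed $\eta$, this is at most half of the total. On the remaining part, $h(W_t)\lesssim N^{\kappa/2}$, and $W_t/\sqrt N$ lies in a fixed compact subset of the open orthant. This proves (5.2). $\square$

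*Proof of Theorem 2.1.* The vectors $V_i=(V_{i,j})_{j\le d}$ form a Gaussian random walk conditioned on $V_0=V_n=\mathbf 0$. Extend them periodically. Any $v\le n/2$ distinct increments, with sum $y$, have density

$$\Big(\frac n{n-v}\Big)^{d/2}\exp\Big(-\frac{y^\top\Sigma^{-1}y}{2(n-v)}\Big) \tag{5.3}$$

with respect to the law of i.i.d. $N(\mathbf 0,\Sigma)$ increments. Put $N=\lfloor n/8\rfloor$.

*Upper bound.* It suffices to treat $1\le r\le n/8$. If $R_n\le r$, all estimates lie in $[k,k+2r]$ for some multiple $k\le n$ of $r$. Let $s_j$ be the sign of $V_{\hat k_j,j}$, and let $O$ be the $\ell^\infty$ diameter of $\{V_i:k\le i\le k+2r\}$. Then

$$s_j(V_{k,j}-V_{k-i,j})\ge-O,\qquad s_j(V_{k+2r,j}-V_{k+2r+i,j})\ge-O$$

for all $j$ and $1\le i\le N$. For fixed $k$ and $s$, this event involves at most $n/2$ increments. By (5.3) and (5.1), its probability is at most

$$2^{d/2}\,\mathbb E[u_s(O+1,N)^2]\lesssim(r/n)^{\kappa_s},$$

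where the expectation is taken under i.i.d. increments. Summing over $k$ and $s$ gives the upper bound.

*Lower bound.* After changing the signs of some series, we may assume that $s=\mathbf 1$ attains the minimum in (2.1). Put $r'=\lfloor r/2\rfloor+1$. By monotonicity, we may assume that $r'\le N/2$.

Fix $k\in[n/3,2n/3]$. Require both paths $(V_k-V_{k\pm i})_{i\le N}$ to satisfy the event in (5.2), with $r'$ in place of $r$. The density (5.3) is bounded below on this event, so its probability is at least $c(r'/n)^{\kappa_\Sigma}$.

Condition on these $2N$ increments. Then $V_{k-N}$ is Gaussian, with mean $O(\sqrt n)$ and covariance of order $n\Sigma$. The deviations of $V$ from its linear interpolants on $[0,k-N]$ and $[k+N,n]$ are Gaussian bridges, independent of each other and of $V_{k-N}$. With conditional probability at least $c$, both deviations are smaller than $a\sqrt N$ and $V_{k-N}\ge A\sqrt N\mathbf 1$.

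In that case $V$ is positive on $[k-N,k+N]$. Both interpolants lie between $\mathbf 0$ and $V_k-a\sqrt N\mathbf 1$. Consequently $|V_{i,j}|<V_{k,j}$ whenever $1\le i\le n$ and $|i-k|\ge r'$. All estimates then lie in $(k-r',k+r')$, so $R_n\le r$. These events are disjoint for centers $2r'$ apart, and there are at least $cn/r'$ such centers.

Finally, the maximizers are almost surely unique, so $\{T_n=0\}=\{R_n=0\}$ up to a null set. $\square$

*Proof of Corollary 2.1.* The absolute value of a Brownian bridge has an almost surely unique maximizer. Thus $R_n/n$ converges weakly to a variable $R$ whose law depends only on $\Sigma_\infty$. Theorem 2.1 and the portmanteau theorem give $\mathbb P(R\le x)\asymp x^{\kappa_{\Sigma_\infty}-1}$. The two limits in question lie between $\mathbb P(R\le x/2)$ and $\mathbb P(R\le x)$. $\square$

## 6 Proofs of Section 3

We use three standard facts. First, bounded increasing functionals of a Brownian path are nonnegatively correlated [3]. Second, Nelson's hypercontractive inequality (see [14]) gives, for a measurable set of paths $A$ and $q\ge1$,

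$$\|\mathbb P(B\in A\mid F)\|_q\le\mathbb P(B\in A)^{1/(1+\rho(q-1))}. \tag{6.1}$$

Third, Borell's reverse inequality [7] gives, for measurable sets $A$ and $E$,

$$\mathbb P(B\in A,\ F\in E)\ge\big(\mathbb P(B\in A)\,\mathbb P(F\in E)\big)^{\nu},\qquad \nu=1/(1-\sqrt\rho). \tag{6.2}$$

### 6.1 Proof of Proposition 3.1

For a path $Y$ and $0<r<r'$, define

$$\mathcal A_Y(r,r')=\big\{Y(s)-Y(r)>-\sqrt r\text{ on }[r,r'],\ \ Y(r')-Y(r)\ge2\sqrt{r'}\big\}.$$

Let $H(r,r')=\mathbb P(\mathcal A_B(r,r')\mid F)$. This variable is positive and has the law of $H(1,r'/r)$. Concatenating the events gives

$$H(r,r'')\ge H(r,r')H(r',r''),\qquad r<r'<r'', \tag{6.3}$$

and the two factors are independent. Put $\kappa_b(q)=-2\log\mathbb E[H(1,b)^q]/\log b$. By Fekete's lemma, $\kappa_b(q)$ converges as $b\to\infty$ to $\inf_{b>1}\kappa_b(q)$.

The two conditions defining $\mathcal A_B(1,b)$ are increasing in the path $B(\cdot)-B(1)$. Apply positive association first to $Z$ and then to $F$. For $b\ge2$, this gives

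$$c_q\,\mathbb E[U(b-1)^q]\le\mathbb E[H(1,b)^q]\le\mathbb E[U(b-1)^q].$$

Hence the limit in (3.2) exists and equals $\lim_b\kappa_b(q)$. Concavity and monotonicity pass to the limit. Clearly $\kappa(0)=0$, and the reflection principle gives $\kappa(1)=1$.

The essential supremum of $H(1,2)$ is $1$, as is seen by taking $F$ close to a steep line. Therefore $\kappa(q)/q\le\kappa_2(q)/q\to0$.

For an integer $m\ge2$, $\mathbb E[U(t)^m]$ is the probability that $m$ equicorrelated Brownian motions stay above $-1$. From a fixed interior point, the survival probability in $\mathcal C_s$ is of order $t^{-\kappa_s/2}$ [2]. By Slepian's inequality, the smallest exponent is attained at $s=\mathbf 1$. This proves part 2.

Extend $h=h_{\mathbf 1}$ by zero, and let $\xi$ be standard Gaussian in $\mathbb R^m$. Integration by parts gives $\mathbb E|\nabla h(\xi)|_2^2=\kappa(m)\mathbb Eh(\xi)^2$. Jensen's inequality and the logarithmic Sobolev inequality [14] yield

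$$\mathbb Eh(\xi)^2\log\frac1{\mathbb P(\xi\in\mathcal C_{\mathbf 1})}\le\operatorname{Ent}(h(\xi)^2)\le2\,\mathbb E|\nabla h(\xi)|_2^2.$$

Since $\mathbb P(\xi\in\mathcal C_{\mathbf 1})=\mathbb E[\mathbb P(B(1)>0\mid F)^m]\to0$, we get $\kappa(m)\to\infty$. This completes part 1.

The right inequality in (3.3) follows from (6.1). For the left one, let $q>1$, $v>0$ and $\Theta=\log(1+t)$. Put

$$G=\exp\Big(v\int_0^t(1+s)^{-1/2}dF(s)-\frac{v^2\Theta}2\Big),\qquad\text{so that}\qquad\log\|G\|_{q/(q-1)}=\frac{v^2\Theta}{2(q-1)}.$$

Let $\mathcal S_t=\{\min_{s\le t}B(s)>-1\}$. Conditioning on $B$ gives

$$\mathbb E[U(t)G]=\mathbb E\Big[\exp\Big(v\sqrt\rho\int_0^t(1+s)^{-1/2}dB(s)-\frac{v^2\rho\Theta}2\Big);\ \mathcal S_t\Big].$$

Define $d\mathbb Q=(1+B(t))I\{\mathcal S_t\}\,d\mathbb P$. Under $\mathbb Q$, the process $R=1+B$ is a three-dimensional Bessel process, with drift $1/R$. It satisfies

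$$\mathbb E_{\mathbb Q}[1/R(s)]=\mathbb P(\mathcal S_s)\sim\sqrt{2/(\pi s)},\qquad \mathbb E_{\mathbb Q}\log R(t)\le\tfrac12\log(1+3t).$$

Jensen's inequality under $\mathbb Q$ therefore gives

$$\log\mathbb E[U(t)G]\ge\Big(-\frac12+v\sqrt{\frac{2\rho}\pi}-\frac{v^2\rho}2+o(1)\Big)\Theta.$$

By Hölder's inequality,

$$\frac{\kappa(q)}q\le1-2v\sqrt{\frac{2\rho}\pi}+v^2\Big(\rho+\frac1{q-1}\Big).$$

Minimizing over $v$ finishes the proof. $\square$

We also need a lower bound on the upper tail of $H$. Let $H'$ be an independent copy of $H$, and define

$$\Psi(\alpha)=\sup_{q\ge0}\{\kappa(q)-q\alpha\}.$$

**Lemma 6.1.** *For $\alpha,\eta>0$ there is $b_0>1$ such that, for all sufficiently large integer powers $b$ of $b_0$,*

$$\mathbb P\big(H(1,b)H'(1,b)\ge b^{-\alpha}\big)\ge b^{-\Psi(\alpha)-\eta}.$$

*Proof.* Define $\Psi_{b_0}$ as $\Psi$, with $\kappa_{b_0}$ in place of $\kappa$. Choose $Q$ with $\kappa(Q)<Q\alpha$. For large $b_0$, concavity gives $\kappa_{b_0}(q)<q\alpha$ for all $q\ge Q$. On $[0,Q]$, monotonicity and convergence on a fine finite grid then give $\Psi_{b_0}(\alpha)\le\Psi(\alpha)+\eta/2$ for large $b_0$.

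For real i.i.d. variables $\zeta_i$, Cramér's theorem [8, Corollary 2.2.19] gives

$$\frac1k\log\mathbb P(\zeta_1+\ldots+\zeta_k\ge kx)\to\inf_{q\ge0}\{\log\mathbb Ee^{q\zeta_1}-qx\}.$$

Apply it with $\zeta_1=\log(H(1,b_0)H'(1,b_0))$ and $x=-\alpha\log b_0$. The limit is $-\Psi_{b_0}(\alpha)\log b_0$, and (6.3) completes the proof. $\square$

### 6.2 Bin probabilities given the factor

For a bin $I$, let $\pi(I)=\mathbb P(\hat k_1\in I\mid f)$. The following is the main step towards Theorem 3.1.

**Proposition 6.1.** *Under Assumptions 3.1 and 3.2, $|\pi|_m=M^{-\gamma_m+o_{\mathbb P}(1)}$ for every $m\in\{2,3,\ldots,\infty\}$.*

The proof occupies the next three subsections. Throughout, $n$ is sufficiently large.

#### 6.2.1 Reduction to Brownian motion

Take the two couplings in Assumption 3.2 independent of each other and of $\tau_1$. Set $F(t)=-\ell^{-1/2}G^f(\ell t)$ and $Z(t)=-\ell^{-1/2}G^z(\ell t)$. Conditioning on $(f,F)$ rather than $f$ does not change $\pi$. Put

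$$\epsilon=w/\ell,\qquad a=\delta\sqrt\ell,\qquad\theta=k_1/\ell,\qquad\lambda=\max\{\omega_n,\log M\}.$$

Then $\epsilon=M^{-\beta+o(1)}$, $K=M^{1-\beta+o(1)}$ and $\lambda=M^{o(1)}$. Also $0\le a\le1$, and $a\ge1/2$ if $K>2$. For $t\in[0,K]$, define

$$V(t)=B(t)-\frac tKB(K)+a\Lambda(t),\qquad\Lambda(t)=t\wedge\theta-\frac{t\theta}K.$$

The tent function $\Lambda$ has slopes of absolute value between $1/5$ and $1$.

Call $z$ *regular* if its coupling error is at most $\omega_n\sqrt w$ and

$$|Z(t)-Z(s)|\le\lambda\sqrt{\max\{|t-s|,\epsilon\}}\qquad\text{for all }s,t\in[0,K].$$

Define regularity of $f$ in the same way. By a union bound over a grid of mesh $\epsilon$, the last display fails with probability at most $CM^2e^{-c\lambda^2}$. Thus $z$ is irregular with probability at most $2M^{-2}$, and $f$ with probability $o(1)$. When both are regular,

$$|\ell^{-1/2}V_{i,1}+V(t)|\le C\lambda\sqrt\epsilon\qquad\text{whenever }|i/\ell-t|\le\epsilon. \tag{6.4}$$

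Since $1/\ell\le\epsilon$, every $t\in[0,K]$ is this close to some date.

#### 6.2.2 Upper bound

Fix a bin $I$, and let $t$ be its first date divided by $\ell$. Suppose that $f$ and $z$ are regular and $\hat k_1\in I$. By (6.4),

$$\sup_u|V(u)|\le|V(t)|+C\lambda\sqrt\epsilon. \tag{6.5}$$

We first show that $|t-\theta|\lesssim\lambda^2$. This is trivial if $K\le C_0\lambda^2$, where $C_0$ is a large constant. Otherwise $a\ge1/2$, and

$$V(\theta)\ge K/12-4\lambda\sqrt K,\qquad\inf_uV(u)\ge-4\lambda\sqrt K.$$

So (6.5) forces $V(t)>0$. The claim now follows from (6.5) and

$$V(\theta)-V(t)\ge\frac{|t-\theta|}{20}-2\lambda\sqrt{\max\{|t-\theta|,\epsilon\}}.$$

The event $|t-\theta|\le C\lambda^2$ has probability $O(\lambda^2/K)$ and is independent of the noise.

Extend $V$ and the increments of $F,Z$ periodically, with period $K$. The slope of $V-B$ is $O(\lambda)$. Let $\sigma$ be the sign of $V(t)$, and put $h=\lambda^{-4}$. By (6.5) and regularity, on both sides of $t$,

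$$\sigma\big(B(t)-B(t\pm s)\big)>-C\lambda\sqrt\epsilon-C\lambda s\quad(0\le s\le h),\qquad|Z(t\pm h)-Z(t)|\le2\lambda\sqrt h.$$

For fixed $\sigma$, remove the term $C\lambda s$ by a Cameron–Martin shift of $Z$. On the displayed event, the likelihood ratio is at most $\exp(C\lambda^2\sqrt h+C\lambda^2h)\le C$. Hence, when $f$ is regular,

$$\pi(I)\le\pi'(I)+\frac{C\lambda^2}K\sum_{\sigma=\pm1}U^+_{I,\sigma}U^-_{I,\sigma}. \tag{6.6}$$

Here $\pi'$ is the contribution of irregular $z$, so $|\pi'|_1\le2M^{-2}$. For each $I$ and $\sigma$, the variables $U^+_{I,\sigma}$ and $U^-_{I,\sigma}$ are independent. By scaling, each has the law of $U(c\lambda^{-6}\epsilon^{-1})$.

By (3.2), the expected sum over $I$ of the $q$-th power of the last term in (6.6) is at most

$$M^{1-(1-\beta)q-\beta\kappa(q)+o(1)}=M^{-qg(q)+o(1)}.$$

Take $q=m\wedge q_*$. Markov's inequality gives $|\pi|_m\le|\pi|_q\le M^{-\gamma_m+o_{\mathbb P}(1)}$.

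#### 6.2.3 Lower bound

Fix $\alpha\in(0,1]$ with $\beta\Psi(\alpha)\le1$, and a large integer $J$. Take $b_0$ from Lemma 6.1 with $\eta=1/(2J)$. Let $b$ be the largest integer power of $b_0$ with $b^{J+1}\le1/\epsilon$. Then $b^{J+1}=M^{\beta+o(1)}$. Put

$$r_i=b^{-i},\qquad\mathcal T=[K/3,2K/3]\cap4r_J\mathbb Z.$$

For $t\in\mathcal T$, write $Y^\pm(s)=B(t)-B(t\pm s)$.

*Step 1: Points favoured by the factor.* For $4\le i<J$, define

$$\mathcal A_{t,i}=\mathcal A_{Y^+}(r_{i+1},r_i)\cap\mathcal A_{Y^-}(r_{i+1},r_i),\qquad E_{t,i}=\{\mathbb P(\mathcal A_{t,i}\mid F)\ge b^{-\alpha}\}.$$

The event $E_{t,i}$ depends only on the increments of $F$ within the two intervals $\{u:r_{i+1}\le|u-t|\le r_i\}$. Its probability $p$ does not depend on $t$ or $i$, and $p\ge b^{-\Psi(\alpha)-1/(2J)}$.

Let $E_t=\bigcap_iE_{t,i}$, and let $N$ count the points $t\in\mathcal T$ at which $E_t$ occurs. Then

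$$\mathbb EN\asymp Kb^Jp^{J-4},\qquad\text{so}\qquad\mathbb EN\ge M^{1-\beta\Psi(\alpha)-2/J}. \tag{6.7}$$

If $|t-t'|>2r_4$, the events $E_t$ and $E_{t'}$ are independent. Suppose instead that $2r_{l+1}<|t-t'|\le2r_l$, with $4\le l<J$. The events $E_{t,i}$ with $i\notin\{l-1,l\}$ and the events $E_{t',i}$ with $i>l$ involve disjoint increments. Therefore

$$\mathbb P(E_t\cap E_{t'})\le p^{-(l-1)}\,\mathbb P(E_t)^2.$$

The same bound holds for $t=t'$, with $l=J$. The proportion of pairs at distance at most $2r_l$ is $O(b^{-l}/K)$. Using $\Psi(\alpha)\le1/\beta$ and $K=b^{(J+1)(1/\beta-1)+o(1)}$, we obtain

$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\lesssim\sum_{l=4}^J\frac{b^{-l}p^{-(l-1)}}K\le\sum_{l=4}^J\frac{b^{(l-1)(1/\beta-1)-1/2}}K\le b^{-1/2+o(1)}.$$

Thus $N/\mathbb EN\to1$ in probability.

*Step 2: The rest of the path.* Let $\mathcal O_t$ be the event that the following hold for both signs:

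- (a) $Y^\pm(r_J)\ge2\sqrt{r_J}$;
- (b) $5s-\sqrt{r_4}\le Y^\pm(s)-Y^\pm(r_4)\le21$ on $[r_4,1/4]$, and $Y^\pm(1/4)-Y^\pm(r_4)\ge20$;
- (c) $|Y^\pm(s)-Y^\pm(1/4)|\le1+as/100$ whenever $s\ge1/4$ and $t\pm s\in[0,K]$.

These six conditions are independent. Conditions (a) and (c) have probability at least $c$; for (c), recall that either $K=2$ or $a\ge1/2$. In (b), a Brownian motion with bounded drift starts at distance of order $\sqrt{r_4}$ from the lower boundary. The gambler's ruin estimate gives it probability at least $c\sqrt{r_4}$. Hence $\mathbb P(\mathcal O_t)\gtrsim r_4$.

Let $D_t=\{\mathbb P(\mathcal O_t\mid F)\le r_4^{\nu+1}\}$. By (6.2),

$$r_4^{\nu+1}\ge\mathbb P(\mathcal O_t\cap D_t)\ge(cr_4\mathbb P(D_t))^\nu.$$

So $\mathbb P(D_t)\to0$ uniformly in $t$. Moreover, $D_t$ and $E_t$ involve disjoint increments of $F$, and are independent. Let $N'$ count the points at which $E_t$ occurs and $D_t$ does not. Then $\mathbb E(N-N')=o(\mathbb EN)$, and therefore

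$$N'/\mathbb EN\xrightarrow{\mathbb P}1. \tag{6.8}$$

*Step 3: Locating the estimate.* Suppose that $f$ and $z$ are regular, that $|\theta-t|\le r_4$, and that $\mathcal O_t$ and all the $\mathcal A_{t,i}$ occur. We claim that

$$|V(u)|\le V(t)-\sqrt{r_J}/2\qquad\text{for all }u\in[0,K]\text{ with }|u-t|\ge r_J. \tag{6.9}$$

By (a) and the events $\mathcal A_{t,i}$, we have $Y^\pm(r_i)\ge2\sqrt{r_i}$ for $4\le i\le J$. We also have $Y^\pm(s)\ge\sqrt{r_{i+1}}$ on $[r_{i+1},r_i]$ for $4\le i<J$. Regularity gives $|Y^\pm(s)|\le1$ for $s\le r_4$. Thus $Y^\pm(1/4)\in[20,22]$, and

$$Y^\pm(s)\le23+as/100\ \text{ for all }s,\qquad Y^\pm(s)\ge19-as/100\ \text{ for }s\ge1/4.$$

In particular, $|B(K)|=|Y^-(t)-Y^+(K-t)|\le4+aK/100$. The slope of $V-B$ is therefore at most $4$ in absolute value. It follows that

$$V(t)-V(t\pm s)\ge\begin{cases}\sqrt{r_{i+1}}-4r_i,&s\in[r_{i+1},r_i],\ 4\le i<J,\\ \sqrt{r_4},&s\in[r_4,1/4],\\ 15-as/50+a(s/5-2r_4),&s\ge1/4.\end{cases}$$

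Each bound is at least $\sqrt{r_J}/2$. Next, $B(t)=Y^-(t)\ge19-aK/100$ and $B(u)\ge B(t)-23-aK/100$ for all $u$. Since $\Lambda\ge0$ and $\Lambda(t)\ge K/5$,

$$V(t)+V(u)\ge7-aK/20+a\Lambda(t)\ge7.$$

This proves (6.9). As $\sqrt{r_J}\ge\sqrt{b\epsilon}\gg\lambda\sqrt\epsilon$, it follows from (6.4) that $|\hat k_1/\ell-t|<r_J$.

Given $F$, the events $\mathcal O_t$ and $\mathcal A_{t,i}$ are independent. Also, $\mathbb P(|\theta-t|\le r_4)\ge r_4/K$. So for regular $f$, every point counted by $N'$ satisfies

$$\mathbb P\big(|\hat k_1/\ell-t|<r_J\mid f,F\big)\ge K^{-1}r_4^{\nu+2}b^{-\alpha J}-2M^{-2}.$$

The last term is negligible, because $\alpha\le1$ and $J$ is large. Each of these windows meets at most $b^2$ bins, and different windows meet different bins. There are thus at least $N'$ bins with

$$\pi(I)\ge M^{-(1-\beta)-\beta\alpha-C/J},$$

where $C$ depends only on $\rho$. By (6.8), $N'\ge\max\{1,\mathbb EN/2\}$ with probability tending to one. Since $J$ is arbitrarily large, (6.7) gives

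$$\frac{\log|\pi|_m}{\log M}\ge\frac{1-\beta\Psi(\alpha)}m-(1-\beta)-\beta\alpha-o_{\mathbb P}(1). \tag{6.10}$$

*Step 4: Choice of $\alpha$.* Put $v=\gamma_m-(1-\beta)$. The line $1+vq$ lies above $\beta\kappa(q)$ for $1\le q\le m$, and touches it at $m\wedge q_*$. By Proposition 3.1, every supporting line of $\kappa$ at a point $q>1$ has slope in $(0,1]$.

If $q_*<m$, the contact is at an interior point. By concavity, the line lies above $\beta\kappa$ on all of $[0,\infty)$. Take $\alpha=v/\beta$. Then $\beta\Psi(\alpha)=1$.

If $m\le q_*$, take $\alpha$ to be the left derivative of $\kappa$ at $m$. Then $\beta\alpha\ge v$ and

$$1-\beta\Psi(\alpha)=1-\beta\kappa(m)+\beta m\alpha=m(\beta\alpha-v)\ge0.$$

In both cases $\alpha$ is admissible, and the right side of (6.10) equals $-\gamma_m-o_{\mathbb P}(1)$. This completes the proof of Proposition 6.1. $\square$

### 6.3 Proof of Theorem 3.1

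Given $f$, the bins containing $\hat k_1,\ldots,\hat k_d$ are i.i.d. with law $\pi$. A union bound gives

$$\mathbb P(L_n\ge m\mid f)\le(d|\pi|_m)^m.$$

By Proposition 6.1, this tends to zero in probability when $\gamma<\gamma_m$.

Suppose that $\gamma>\gamma_m$. Put $x_I=d\pi(I)/2$, so that $|x|_m\to\infty$ in probability. A Poisson sample size with mean $d/2$ exceeds $d$ with probability $o(1)$. It also makes the bin counts independent Poisson variables with means $x_I$. A Poisson variable with mean $y$ is smaller than $m$ with probability at most $\exp(-c_m\min\{y,y^m\})$. When $|x|_m\ge1$, we have $\min\{x_I,x_I^m\}\ge x_I^m/|x|_m^{m-1}$. Hence

$$\mathbb P(L_n<m\mid f)\le o(1)+\exp(-c_m|x|_m),$$

which proves (3.5).

Finally, Chernoff's bound and a union bound give $L_n\le6d|\pi|_\infty+2\log_2M$ with probability tending to one. If $\gamma>\gamma_*$, the most probable bin receives at least $d|\pi|_\infty/2$ estimates with probability tending to one. In every case $L_n\ge1$. Proposition 6.1 with $m=\infty$ now gives (3.6). $\square$
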